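# Weighted nested Benders decomposition: matching the best piecewise linear bound for multistage non-convex MINLPs

Claude

*Autonomous unpublished manuscript*

**Abstract** We introduce *weighted nested Benders decomposition* (W-NBD) for deterministic multistage non-convex mixed-integer nonlinear programs (MINLPs) with $T$ stages and $d$ state variables. We assume feasibility, compact stage sets, continuous costs and a global solver for single stages. The constraints linking the stages are penalized with a factor $\sigma$. W-NBD solves the penalized problem to accuracy $\varepsilon$ in finitely many steps, with no recourse assumption. If some piecewise linear approximations of the value functions with $N$ pieces certify a lower bound for this problem, then W-NBD attains that bound up to $\varepsilon$ within $O(TNd^3\log(d\sigma T/\varepsilon))$ iterations, of $O(T)$ stage solves each on average. It knows neither the pieces nor $N$. The same bound holds for termination if $N$ pieces approximate the regularized value functions within $\varepsilon/(4T^2)$. We also show that any method which accesses the problem through stage solves needs $\Omega(TN)$ of them in the worst case to match the best $N$-piece bound, for $N\ge2T$ and $\sigma\ge2N$. A variant with exponential bookkeeping attains this order up to logarithms for fixed $d$.

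**Keywords** Nested Benders decomposition · MINLP · Global optimization · Iteration complexity · Multiplicative weights

**Mathematics Subject Classification** 90C26 · 90C11 · 49M27 · 90C60

## 1 Introduction

This article presents a decomposition method for multistage non-convex MINLPs whose number of iterations adapts to the piecewise linear structure of the instance.

Nested Benders decomposition (NBD) [5] approximates the value function of each stage from below by cuts. Linear cuts suffice for convex problems and for binary states [19]. For general states, the available tools include reverse-norm and augmented Lagrangian cuts [1], generalized conjugacy cuts [18], ReLU cuts [2, 7] and Lagrangian cuts in a growing lifted space [17].

Füllner and Rebennack [8] combine piecewise linear relaxations with projected Lagrangian cuts in their method NC-NBD. Their main result, Theorem 4.8, states that it stops after finitely many steps with an $\varepsilon$-optimal solution. It assumes Lipschitz costs, complete recourse, exact penalization, a uniform bound on the slopes of the cuts and a global solver for single stages. It gives no bound on the number of steps. Füllner, Sun and Rebennack [9] later secured the slope bound by a suitable choice of norm.

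The best general complexity results that we know of are those of Zhang and Sun [18]. For $\sigma$-Lipschitz regularized value functions and state spaces of diameter one, they obtain $T(1+2\sigma T/\varepsilon)^d$ iterations, and they show that the exponent $d$ can occur. Leclère [11] obtains bounds polynomial in $T$ for randomly sampled forward passes. Both works also cover stochastic problems. Their bounds count balls that cover the state space, so they grow at least like $\varepsilon^{-d}$ even if the value functions have only a few linear pieces. Dimension-free bounds are known for convex problems [3].

We replace the covering number by the number of linear pieces that the instance requires. To this end, we give up the pointwise maximum of cuts. W-NBD attaches a weight to each member of a large family of candidate pieces, valid or not, and approximates the value function by a weighted quantile.

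Several ingredients come from learning theory. The weight update is Littlestone's Winnow rule [12]. Implicit weights on exponentially many geometric objects appear in [13], and the replacement of a weighted vote by a sample appears in [6]. A violated dynamic programming inequality does not reveal which of two stages is wrong, like the implication counterexamples of [10]. Our analysis shows that this ambiguity costs only a polynomial factor in $T$. The regularization is that of [18].

Our contributions, all under assumptions (B1) and (B2) below, are the following.

1. We prove finite termination with an explicit bound, without the recourse, exactness and slope assumptions of [8]. The linking constraints are penalized. Continuous recourse restores exact feasibility, and an example shows that complete recourse does not secure it for NC-NBD.
2. We prove that W-NBD matches the lower bound of *every* piecewise linear certificate. The number of iterations is linear in the size of the certificate, polynomial in $d$ and logarithmic in $\sigma/\varepsilon$. To our knowledge, no such guarantee has been published for multistage non-convex problems.
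3. We bound the time to termination in the same way when the regularized value functions have accurate approximations with few pieces. For a fixed problem with a quadratic growth condition and a fixed large $\sigma$, we obtain $O(\log^2(1/\varepsilon))$ iterations.
4. We determine, for fixed $d$ and up to logarithms, the worst-case number of stage solves needed to match the best certificate of a given size.

Section 2 states the problem and Sect. 3 the method. Section 4 contains the convergence results, Sect. 5 the matching bounds and Sect. 6 the conclusion. Longer proofs are in the appendices.

## 2 Problem formulation

For $T\ge2$, consider
$$
(\boldsymbol P)\qquad v:=\min\Big\{\sum_{t=1}^Tf_t(w_t):\ w_t=(z_t,x_t,y_t)\in M_t\ \ \forall t,\quad z_{t+1}=x_t\ \ \forall t<T\Big\}.
$$
Here $x_t$ is the outgoing state, $z_t$ is a copy of the incoming state and $y_t$ is local. All nonlinear and integrality constraints are part of $M_t$, and $M_1$ fixes $z_1$. After scaling, all states lie in $X:=[0,1]^d$. We write $|\cdot|$ for the maximum norm, $M:=\prod_tM_t$, $f:=\sum_tf_t$ and $r_t:=x_t-z_{t+1}$.

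**(B1).** Problem $(\boldsymbol P)$ is feasible, each $M_t$ is compact, and each $f_t$ is continuous and scaled so that $0\le f_t\le1$ on $M_t$.

**(B2).** An oracle globally solves single-stage problems over $M_t$ to which mixed-integer linear variables, constraints and objective terms have been added.

We call one use of the oracle a *stage solve*. As in [18], $z_t$ is a variable of these problems. The nonlinear oracle of [8] is only used with $z_t$ fixed.

Fix $\varepsilon\in(0,1]$ and an integer $\sigma\ge1$. Let
$$
f^\sigma(w):=f(w)+\sigma\sum_{t<T}|r_t|,\qquad v^R:=\min_{w\in M}f^\sigma(w)\le v .
$$

**Definition 2.1** An *$(\varepsilon,\sigma)$-solution* is a point $w\in M$ together with a number $\underline v\le v^R$ such that $f^\sigma(w)\le\underline v+\varepsilon$.

Such a point satisfies all stage constraints, costs at most $v+\varepsilon$ and has $\sum_t|r_t|\le(T+1)/\sigma$. If the penalty is exact, then also $v-\varepsilon\le\underline v\le v$.

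For $u,u'\in X$, define
$$
F_t(u,u'):=\min_{w_t\in M_t}\ f_t(w_t)+\sigma|z_t-u|+\sigma|x_t-u'| .
$$
The first penalty is omitted for $t=1$, where we write $F_1(u')$, and the second for $t=T$. Each $F_t$ takes values in $[0,3\sigma]$ and is $\sigma$-Lipschitz in each argument. The regularized value functions are
$$
Q^R_t(u):=\min_{u'\in X}F_t(u,u')+Q^R_{t+1}(u'),\qquad Q^R_{T+1}:=0. \tag{1}
$$
The triangle inequality gives $Q^R_1\equiv v^R$.

A *cell* is a subset of $X$ described by at most $2d$ strict or weak linear inequalities. Boxes and relatively open simplices are cells. A function is *piecewise linear with $n$ pieces* if $X$ can be partitioned into $n$ cells on each of which it is affine. It may be discontinuous, and its coefficients are arbitrary reals.

**Definition 2.2** A *certificate of size $N$* consists of piecewise linear functions $\phi_2,\dots,\phi_T$ with at most $N$ pieces in total such that, with $\phi_{T+1}:=0$,
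$$
\phi_t(u)\le F_t(u,u')+\phi_{t+1}(u') \tag{2}
$$
for $t=2,\dots,T$ and all $u,u'\in X$. Its *value* is $\operatorname{val}(\phi):=\inf_uF_1(u)+\phi_2(u)$. The supremum of the values of all certificates of size $N$ is denoted by $v_N$.

Backward induction gives $\phi_t\le Q_t^R$, and hence $v_N\le v^R$.

**Remark 2.3** This is how Benders-type methods prove lower bounds. Suppose that such a method starts from zero and keeps all cuts, and that each cut underestimates the value function of the subproblem it is derived from, as Lagrangian cuts do. Then its approximations satisfy $\phi_t(z_t)\le f_t(w_t)+\phi_{t+1}(x_t)$ on $M_t$. If they are $\sigma$-Lipschitz, then (2) follows and $\operatorname{val}(\phi)=\min_{M_1}f_1+\phi_2$.

If, in addition, each $\phi_t$ is assembled from at most $n$ affine functions, it is affine on the faces of an arrangement of at most $n^2$ hyperplanes. For fixed $d$, triangulating this arrangement [14] gives a certificate of size $O(Tn^{2d})$.

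## 3 Weighted nested Benders decomposition

### 3.1 The W-NBD principle

W-NBD maintains approximations $\mathfrak Q_2,\dots,\mathfrak Q_T$ of the value functions, with $\mathfrak Q_{T+1}:=0$. The forward pass computes trial states and pushes the approximations upward at one or two of them. This may destroy validity. The backward pass then corrects violations of (2) until none is left.

```
Algorithm 1  W-NBD
Input: problem (P), tolerance ε, penalty factor σ.
Give every candidate piece the weight 1/|𝒢| in each stage t = 2,…,T.
Set all approximations to 0.
repeat
    FORWARD PASS: solve (4) for t = 1,…,T and update both bounds.
    if upper bound − lower bound ≤ ε then stop.
    Let t* be a stage with the largest residual (5).
    Raise(2, u_1).  If t* ≠ 2, also Raise(t*, u_{t*−1}).
    BACKWARD PASS: while some stage t is marked do
        Unmark t and solve (6).
        if the optimal value is negative then perform a correction.
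Output: the point attaining the upper bound, and the lower bound.
```

### 3.2 Binary approximation and candidate pieces

Let $h$ be the largest power of two with $h\le\varepsilon^2/(100\sigma^3T^2)$. Put
$$
X_h:=\{0,h,\dots,1\}^d,\qquad V:=3\sigma T,\qquad R:=V/h,\qquad\Gamma:=(d+2)!\,R^{d+2}.
$$
A point of $X_h$ is encoded by $O(d\log(1/h))$ binary variables. The variables $z_t$ and $x_t$ themselves are not discretized.

A *candidate piece* $g$ is given by integer vectors $(\alpha_j,\beta_j)\in\mathbb Z^{d+1}$, $j=1,\dots,2d$, and $(a,b,a_0)\in\mathbb Z^{d+2}$ with $a_0\ge1$. All entries have absolute value at most $\Gamma$. For $u=hp\in X_h$, set
$$
g(u):=\begin{cases}\operatorname{clip}\big(h\lfloor(a^\top p+b)/a_0\rfloor\big)&\text{if }\alpha_j^\top p+\beta_j\ge0\text{ for all }j,\\0&\text{otherwise,}\end{cases}
$$
where $\operatorname{clip}$ is the projection onto $[0,V]$. Let $\mathcal G$ be the set of all candidate pieces, identified with their parameter vectors. Then
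$$
\ln|\mathcal G|=O\big(d^3\log(d\sigma T/\varepsilon)\big).
$$

**Lemma 3.1** *Let $\phi_2,\dots,\phi_T$ be piecewise linear with at most $N$ pieces in total, where the value $+\infty$ is allowed on whole cells. Then there are functions $\psi_t$ on $X_h$, each a sum of candidate pieces with pairwise disjoint supports and with at most $N$ summands in total, such that, with $\psi_{T+1}:=0$,*

(a) *$\psi_t\ge\min\{V,\phi_t-Th\}$ on $X_h$;*

(b) *whenever $\phi$ satisfies (2) for some $t$ and $u,u'\in X_h$, so does $\psi$.*

*Proof* See Appendix A. □

### 3.3 Weights and quantile approximations

Let $\eta:=1/T$. Each stage $t\ge2$ has its own weights on $\mathcal G$. Denote by $\omega_t(u,\theta)$ the total stage-$t$ weight of the pieces with $g(u)>\theta$. As $\mathfrak Q_t$ we use any function $X_h\to h\mathbb Z\cap[0,V]$ such that, for all $u$,
$$
\omega_t\big(u,\mathfrak Q_t(u)\big)\le1+\eta,\qquad\omega_t(u,\theta)\ge1\quad\text{for }0\le\theta<\mathfrak Q_t(u). \tag{3}
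$$
One choice is the smallest $\theta\ge0$ with $\omega_t(u,\theta)\le1$, which is initially zero. Proposition 4.2 gives a choice with a short description.

Weights are changed by two operations.

- $\mathrm{Raise}(t,u)$ multiplies by $1+\eta$ the stage-$t$ weight of every $g$ with $g(u)>\mathfrak Q_t(u)$.
- $\mathrm{Lower}(t,u,\theta)$ divides by $1+\eta$ the stage-$t$ weight of every $g$ with $g(u)>\theta$.

After either operation, $\mathfrak Q_t$ is recomputed and stage $t$ is *marked*. If $t\ge3$, stage $t-1$ is marked as well.

### 3.4 Forward pass and stopping

For $t=1,\dots,T$, the forward pass determines
$$
u_t\in\arg\min_{u'\in X_h}F_t(u_{t-1},u')+\mathfrak Q_{t+1}(u'). \tag{4}
$$
Minimizing jointly over $u'$ and $w_t$ makes this one stage solve. Let $\ell:=F_1(u_1)+\mathfrak Q_2(u_1)$, and define the residuals
$$
\Delta_t:=F_t(u_{t-1},u_t)+\mathfrak Q_{t+1}(u_t)-\mathfrak Q_t(u_{t-1}),\qquad t=2,\dots,T. \tag{5}
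$$
The lower bound $\underline v$ is the largest value of $\ell-\sigma Th$ found so far.

Every stage solve, in either pass, yields a pair $(u,u')$ and a point $w_t$ attaining $F_t(u,u')$. Both are *recorded*. The upper bound $\overline v$ is the minimum of $f^\sigma$ over all combinations of one recorded point per stage. This is a shortest path problem.

### 3.5 Backward pass

For a marked stage $t$, we solve
$$
\min_{u,u'\in X_h}F_t(u,u')+\mathfrak Q_{t+1}(u')-\mathfrak Q_t(u), \tag{6}
$$
which is again one stage solve. Suppose the value is negative, with minimizer $(u,u')$, and put $\theta:=F_t(u,u')+\mathfrak Q_{t+1}(u')$. A *correction at stage $t$* consists of $\mathrm{Lower}(t,u,\theta)$ and, if $t<T$, $\mathrm{Raise}(t+1,u')$. The raises that directly follow a forward pass are called *forward raises*.

**Lemma 3.2** *During every forward pass, $\mathfrak Q_t<V$ for $t\ge2$, and*
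$$
\min_{u'\in X_h}F_t(u,u')+\mathfrak Q_{t+1}(u')\le Q^R_t(u)+\sigma Th\qquad\text{for all }t\ge1,\ u\in X_h .
$$
*In particular, $\ell\le v^R+\sigma Th$ and $\underline v\le v^R$.*

*Proof* No stage is marked, so the functions $\mathfrak Q_t$ satisfy (2) on $X_h$. Define $Q_t^h$ by (1) with $X_h$ in place of $X$. By induction, $\mathfrak Q_t\le Q_t^h\le3\sigma(T-1)$ for $t\ge2$, and the displayed minimum is at most $Q^h_t(u)$. Rounding one intermediate state to $X_h$ changes two terms $F_s$ by at most $\sigma h/2$ each. Hence $Q^h_t\le Q^R_t+\sigma Th$. □

## 4 Convergence results

We first bound the work in the backward passes and then the number of iterations. Assumptions (B1) and (B2) hold throughout.

### 4.1 Convergence of the backward pass

**Lemma 4.1** *Every backward pass terminates, and the first $k$ iterations use at most $50T(k+T)$ stage solves.*

*Proof* Fix a moment in the first $k$ iterations. Let $C_t$ and $P_t$ count the corrections and forward raises at stage $t$ so far, with $C_1=0$. Then $\sum_tP_t\le2k$.

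The total weight of stage $t$ starts at $1$. By (3), a raise adds at most $\eta(1+\eta)$. In a correction at stage $t$ we have $0\le\theta<\mathfrak Q_t(u)$. So the correction removes at least $\eta/(1+\eta)$ and leaves at least $1/(1+\eta)$. If $C_t\ge1$, the weight just after the last such correction shows that
$$
\frac1{1+\eta}\le1+\eta(1+\eta)(C_{t-1}+P_t)-\frac{\eta}{1+\eta}C_t .
$$
Thus $C_t\le1+(1+\eta)^2(C_{t-1}+P_t)$ in all cases. Since $(1+\eta)^{2T}\le e^2$, induction gives $C_t\le e^2(T+2k)$.

Each solve of (6) removes a mark. A correction creates at most three marks, and a forward raise at most two. The number of stage solves is therefore at most $3e^2T(T+2k)+4k+Tk\le50T(k+T)$. □

Although $\mathcal G$ is very large, the subproblems can be kept of polynomial size.

**Proposition 4.2** *Let $\beta\in(0,1)$. The functions $\mathfrak Q_t$ can be drawn at random so that, with probability at least $1-\beta$, all of them satisfy (3). In that event, those used in the first $k$ iterations have mixed-integer linear descriptions of size polynomial in $k$, $T$, $d$ and $\log(\sigma/(\varepsilon\beta))$. For fixed $d$, the expected number of arithmetic operations outside the stage solves is polynomial in the same quantities.*

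*Proof* See Appendix B. □

Lemma 3.2 does not use (3), so an unlucky sample never produces an invalid bound.

### 4.2 Convergence of the bounds

Define
$$
K(N):=2N\big(1+T\ln|\mathcal G|\big)=O\big(TNd^3\log(d\sigma T/\varepsilon)\big).
$$
The next lemma is the core of the analysis.

**Lemma 4.3** *Fix a moment of the run. Let $\phi$ be as in Lemma 3.1, and suppose it satisfies (2) at every triple $(t,u,u')$ used in a correction so far. Then at most $K(N)$ of the forward raises so far were made at a pair $(t,u)$ with*
$$
\phi_t(u)>\mathfrak Q_t(u)+Th, \tag{7}
$$
*where $\mathfrak Q_t$ is the approximation just before the raise.*

*Proof* Take $\psi$ from Lemma 3.1. Let $\Pi$ be the product of the weights of its $n\le N$ nonzero summands, each weight taken in its own stage. Initially $\Pi=|\mathcal G|^{-n}$. By (3), a weight is only raised when it is at most $1+\eta$. Hence $\Pi\le(1+\eta)^{2n}$ at all times.

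We claim that a correction never decreases $\Pi$. Since $\theta\ge0$ and the supports are disjoint, at most one summand of $\psi_t$ is lowered. If one is lowered, then
$$
F_t(u,u')+\psi_{t+1}(u')\ge\psi_t(u)>\theta=F_t(u,u')+\mathfrak Q_{t+1}(u').
$$
So $\psi_{t+1}(u')>\mathfrak Q_{t+1}(u')\ge0$. This forces $t<T$, and the same correction raises a summand of $\psi_{t+1}$. The claim follows.

A forward raise never decreases $\Pi$ either. If (7) holds, Lemmas 3.1(a) and 3.2 give $\psi_t(u)>\mathfrak Q_t(u)$, so $\Pi$ is multiplied by $1+\eta$. This happens at most $2n+n\ln|\mathcal G|/\ln(1+\eta)$ times, and $\ln(1+\eta)\ge1/(2T)$. □

Lemma 4.3 requires (2) only at recorded pairs. This allows us to control the upper bound as well.

For $t<T$, let $\mathcal P_t$ be a partition of $X$ into cells and let $\pi_t\in\mathbb R^d$. A *cell path* is a sequence $(u_t,u_t')_{t<T}$ in which $u_t$ and $u'_t$ lie in the same cell of $\mathcal P_t$. It has the two costs
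$$
c_\pi:=\sum_{t\le T}F_t(u'_{t-1},u_t)+\sum_{t<T}\pi_t^\top(u_t-u_t'),\qquad c_\sigma:=\sum_{t\le T}F_t(u'_{t-1},u_t)+\sigma\sum_{t<T}|u_t-u_t'| ,
$$
where $u_0'$ and $u_T$ are dummy arguments.

**Lemma 4.4** *Suppose the partitions have at most $N$ cells in total and every cell path satisfies*
$$
c_\pi\ge\min\{c_\sigma-\varepsilon/2,\ v^R+3\sigma Th\}. \tag{8}
$$
*Then W-NBD stops after at most $K(N)+1$ iterations.*

*Proof* Suppose the stopping test fails in iterations $1,\dots,k$, and consider the moment after the forward raises of iteration $k$. For $t=T,\dots,2$ and $u\in C\in\mathcal P_{t-1}$, define
$$
\phi_t(u):=\min\big\{\pi_{t-1}^\top(u-\bar u)+F_t(\bar u,\bar u')+\phi_{t+1}(\bar u'):\ (\bar u,\bar u')\text{ recorded at stage }t,\ \bar u\in C\big\},
$$
with $\min\emptyset=+\infty$. These functions are affine or $+\infty$ on each cell, and they satisfy (2) at all recorded pairs.

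Let $u_1$ and $\ell$ belong to any of the $k$ iterations. Then $F_1(u_1)+\phi_2(u_1)$ is either $+\infty$ or the cost $c_\pi$ of a cell path made of recorded pairs. For such a path, the triangle inequality and the failed test give
$$
c_\sigma\ge\overline v>\underline v+\varepsilon\ge\ell-\sigma Th+\varepsilon .
$$
Moreover, $v^R\ge\ell-\sigma Th$ and $\varepsilon/2\ge3\sigma Th$. So (8) yields $c_\pi\ge\ell+2\sigma Th$.

Hence $\phi_2(u_1)>\mathfrak Q_2(u_1)+Th$ in each of the $k$ iterations, and Lemma 4.3 gives $k\le K(N)$. □

The last part of the main theorem uses a growth condition on the augmented Lagrangian. It allows several optimal solutions and discontinuous value functions.

**(G).** There are nonempty sets $S_t\subset X$ of at most $s$ points, vectors $\pi_t$ and constants $\mu>0$, $\rho\ge\max\{1,\mu\}$ such that
$$
f(w)+\sum_{t<T}\big(\pi_t^\top r_t+\rho|r_t|^2\big)\ge v+\mu\sum_{t<T}\operatorname{dist}(x_t,S_t)^2\qquad\text{for all }w\in M .
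$$

**Theorem 4.5** *Assume (B1) and (B2), and run W-NBD with any approximations satisfying (3).*

(a) *W-NBD stops with an $(\varepsilon,\sigma)$-solution after at most $K\big(T\lceil2\sigma T/\varepsilon\rceil^d\big)+1$ iterations.*

(b) *For every $N\ge T-1$, its lower bound satisfies $\underline v\ge v_N-\varepsilon$ after at most $K(N)+1$ iterations.*

(c) *If $Q^R_2,\dots,Q^R_T$ can be approximated uniformly within $\varepsilon/(4T^2)$ by piecewise linear functions with $N$ pieces in total, it stops after at most $K(N)+1$ iterations.*

(d) *If (G) holds and $\sigma\ge\max_t\|\pi_t\|_1+4\rho$, then $v^R=v$, and it stops after at most $K(N)+1$ iterations with $N=Ts\,(100\rho/\mu)^{d/2}\lceil\log_2(8\sigma T/\varepsilon)\rceil$.*

*In (b)–(d), these iterations use $O\big(T^2Nd^3\log(d\sigma T/\varepsilon)\big)$ stage solves, with an absolute constant.*

*Proof* (a) By Lemma 3.2, the output is an $(\varepsilon,\sigma)$-solution. Partition $X$ into $\lceil2\sigma T/\varepsilon\rceil^d$ equal cubes and take $\pi=0$. Every cell path has $c_\sigma-c_\pi\le\varepsilon/2$, so Lemma 4.4 applies.

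(b) If the method has stopped, then $\underline v\ge\overline v-\varepsilon\ge v^R-\varepsilon\ge v_N-\varepsilon$. Otherwise, let $\phi$ be a certificate of size $N$. In any iteration with $\ell<\operatorname{val}(\phi)-Th$,
$$
\phi_2(u_1)\ge\operatorname{val}(\phi)-F_1(u_1)>\mathfrak Q_2(u_1)+Th .
$$
By Lemma 4.3, there are at most $K(N)$ such iterations. Hence $\underline v\ge\operatorname{val}(\phi)-2\sigma Th\ge\operatorname{val}(\phi)-\varepsilon$ after at most $K(N)+1$ iterations. Now take the supremum over $\phi$.

(c) Let $\chi_t$ be the approximations and $\delta:=\varepsilon/(4T^2)$. The functions $\phi_t:=\chi_t-(2(T-t)+1)\delta$ satisfy
$$
Q^R_t-2(T-t+1)\delta\le\phi_t\le Q^R_t-2(T-t)\delta .
$$
Together with (1), this gives (2) and $\phi_t\ge Q^R_t-\varepsilon/(2T)$.

Consider an iteration in which the stopping test fails. Then
$$
\ell+\sum_{t\ge2}\Delta_t=\sum_tF_t(u_{t-1},u_t)\ge\overline v>\ell-\sigma Th+\varepsilon ,
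$$
so $\Delta_{t^*}>\varepsilon/T-\sigma h$. For $u=u_{t^*-1}$, Lemma 3.2 gives $\mathfrak Q_{t^*}(u)+\Delta_{t^*}\le Q^R_{t^*}(u)+\sigma Th$. Therefore
$$
\phi_{t^*}(u)-\mathfrak Q_{t^*}(u)>\frac{\varepsilon}{2T}-\sigma h-\sigma Th\ge Th .
$$
By Lemma 4.3, the test fails at most $K(N)$ times.

(d) Appendix C shows that $v^R=v$ and constructs partitions satisfying (8).

The number of stage solves follows from Lemma 4.1. □

By (b), Remark 2.3 and Proposition 4.2, for fixed $d$ W-NBD reproduces up to $\varepsilon$, with polynomial overhead, the lower bound of any method of the kind described in that remark. This holds however well that method selects its cuts.

If all stages are mixed-integer linear, each $Q_t^R$ is a minimum of finitely many convex polyhedral functions. For a fixed problem and fixed $\sigma$, part (c) then gives $O(\log(1/\varepsilon))$ iterations.

### 4.3 Growth and feasibility

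Condition (G) follows from standard assumptions, by an argument that goes back to Rockafellar [15].

**Proposition 4.6** *Let $f$ be $C^2$, and let $M$ be described by integrality and finitely many $C^2$ equations and inequalities. Suppose $(\boldsymbol P)$ has a unique optimal solution $w^*$. Suppose that, with the integer variables fixed, $w^*$ has KKT multipliers for which the Hessian of the Lagrangian is positive on all nonzero critical directions. Then (G) holds with $s=1$.*

*Proof* See Appendix D. □

Under (G), the improvement over several known cut families is more than a sharper analysis.

**Example 4.7** Let $T=2$, and let $o$ be the center of $X$. Before normalizing the costs, let the first-stage cost be $2\|x-o\|_2^2$ on $X$ and the second-stage value function be $Q(x)=-\|x-o\|_2^2$. Then $v=0$, and (G) holds with $S_1=\{o\}$ and $\pi=0$. For fixed $d$ and fixed large $\sigma$, W-NBD needs $O(\log^2(1/\varepsilon))$ stage solves.

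Reverse-norm cuts, sharp augmented Lagrangian cuts and ReLU cuts are affine along every ray from their anchor $\bar x\in X$. Let $\phi\le Q$ be such a cut and let $\|x-o\|_2\le1/4$. The ray from $\bar x$ through $x$ stays in $X$ for a further distance $1/4$. Along it, $Q-\phi$ is nonnegative and has second derivative $-2$. Hence $Q(x)-\phi(x)\ge\|x-\bar x\|_2/4$.

To prove the lower bound $-\varepsilon$, where $\varepsilon\le1/16$, every $x$ with $\|x-o\|_2\le\sqrt\varepsilon$ needs a cut with $Q(x)-\phi(x)\le2\varepsilon$. The anchor of that cut lies within $8\varepsilon$ of $x$. Comparing volumes, at least $(64\varepsilon)^{-d/2}$ cuts are required.

Finally, we turn to exact feasibility.

**Corollary 4.8** *Suppose a nondecreasing function $\varpi$ with $\varpi(\delta)\to0$ as $\delta\to0$ is known that has the following property. For all $t\ge2$, all $w_t\in M_t$ and every outgoing state $z'$ of a point of $M_{t-1}$, there is $w_t'=(z',x_t',y_t')\in M_t$ with*
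$$
\max\{|x_t'-x_t|,\ f_t(w'_t)-f_t(w_t)\}\le\varpi(|z'-z_t|).
$$
*Then, for sufficiently large $\sigma$, $T-1$ further stage solves turn the output of W-NBD into a feasible point of cost at most $\underline v+2\varepsilon$.*

*Proof* Keep $w_1':=w_1$. For $t=2,\dots,T$, minimize $f_t$ over $M_t$ subject to $z'_t=x'_{t-1}$ and $|x'_t-x_t|\le\varpi(|z'_t-z_t|)$. Put $e_1:=0$ and $e_t:=\varpi(e_{t-1}+(T+1)/\sigma)$. By induction, $e_t$ bounds both $|x_t'-x_t|$ and the increase in the cost of stage $t$. For large $\sigma$, we have $\sum_te_t\le\varepsilon$. □

**Example 4.9** Let $T=2$, $x_1\in[0,1]$ and $f_1=0$. In the second stage, minimize $y\in\{0,1\}$ subject to $(2x_1^2-1)^2\le y$. Recourse is complete and every positive penalty factor is exact. Yet the only feasible point of cost below $1$ has $x_1=1/\sqrt2$.

Here NC-NBD takes $x_1$ from a mixed-integer linear first-stage problem. If its relaxations and solver outputs are rational, its upper bound stays at $1$. So the exact feasibility stated in [8, Theorem 4.8] does not follow from complete recourse and exact penalization alone.

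## 5 Optimality of the bound

We now ask how many stage solves are needed to match $v_N$. A *stagewise method* is any, possibly randomized, method that accesses $(\boldsymbol P)$ only through calls of the following form. It names a stage $t$ and a lower semicontinuous function $\Psi(z_t,x_t)$, which may take the value $+\infty$. It receives a minimizer of $f_t+\Psi$ on $M_t$, chosen by the oracle, and the minimum. The subproblems (4) and (6) have this form.

**Theorem 5.1** *Consider the task of computing, for given $N$, a number in $[v_N-\varepsilon,\,v]$ for every problem satisfying (B1).*

(a) *Let $N\ge2T$, $\sigma\ge2N$ and $\varepsilon\le1/2$. If a stagewise method makes at most $k$ calls and succeeds with probability at least $2/3$ on every instance, then $k\ge TN/432$. This holds already for mixed-integer linear stages with complete recourse.*

(b) *For $N\ge T-1$, a deterministic stagewise method solves the task with $O\big(TNd^3\log^2(d\sigma T/\varepsilon)\big)$ calls, if neither the work between calls nor the description of $\Psi$ is restricted.*

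*Proof* See Appendix E. □

Thus, for fixed $d$, the number of stage solves in Theorem 4.5(b) is optimal up to a factor $T$ and a logarithm.

## 6 Conclusion

For deterministic multistage MINLPs satisfying (B1) and (B2), W-NBD strengthens finite convergence to a guarantee that depends on the instance. Up to $\varepsilon$, it attains the value of every piecewise linear certificate after a number of iterations proportional to the size of that certificate, and this dependence cannot be improved in general.

The results have limits. They concern W-NBD and give no rate for NC-NBD. On instances without useful structure, the bound in Theorem 4.5(a) exceeds that of [18] by a factor $O(Td^3\log(d\sigma T/\varepsilon))$. The degree of the polynomial bounding the arithmetic work in Proposition 4.2 grows with $d$, and the method has not been tested numerically. We leave open whether the order $TN$ can be attained with polynomial work between the stage solves, and whether similar guarantees hold for stagewise independent stochastic problems.

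## A Proof of Lemma 3.1

Put $\psi_t:=\operatorname{clip}\big(h\lfloor\phi_t/h\rfloor-(T-t)h\big)$, with $\psi_t:=V$ where $\phi_t=+\infty$. Part (a) is immediate.

For (b), let $t<T$ and let both values of $\phi$ be finite. Then
$$
h\lfloor\phi_t(u)/h\rfloor-(T-t)h\le F_t(u,u')+h\lfloor\phi_{t+1}(u')/h\rfloor-(T-t-1)h .
$$
Clipping preserves this inequality, because $\operatorname{clip}$ is monotone and 1-Lipschitz and $F_t\ge0$. For $t=T$ we have $\psi_T(u)\le\max\{0,\phi_T(u)\}\le F_T(u,u')$. If one of the two values of $\phi$ is infinite, then (2) forces $\psi_{t+1}(u')=V$, and (b) holds again.

It remains to represent $\psi_t$ by candidate pieces. On each cell $C$ we have $\psi_t=\operatorname{clip}(h\lfloor\chi/h\rfloor)$ for an affine function $\chi$. The right-hand side is determined on $X_h$ by the set $E$ of pairs $(p,k)$, with $hp\in X_h$ and $k\in\{1,\dots,R\}$, for which $\chi(hp)/h\ge k$. Consider the system
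$$
a^\top p+b-a_0k\ge0\ \ \text{for }(p,k)\in E,\qquad a^\top p+b-a_0k\le-1\ \ \text{for }(p,k)\notin E,\qquad a_0\ge1 .
$$
It is finite, so a large multiple of the coefficients of $\chi(hp)/h-k$ solves it. Its data are integers of absolute value at most $R$.

A feasible linear system has a solution obtained from a nonsingular square subsystem by setting the remaining variables to zero. Multiply this solution by the absolute value of the determinant, which is at least one. The result is still feasible. By Cramer's rule, it is integral with entries at most $\Gamma$ in absolute value.

The same argument applies to each inequality defining $C$, after a strict inequality has been replaced by a weak one with the same solutions in $X_h$. So $\psi_t\mathbf 1_C$ is a candidate piece, and $\psi_t$ is the sum of these pieces. □

## B Proof of Proposition 4.2

*Sampling.* Consider the $i$-th recomputation of an approximation, and let $W$ be the total weight of its stage. Put
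$$
S:=16T^2\ln\big(4i^2|X_h|/\beta\big),\qquad n:=\lceil SW\rceil,\qquad S':=n/W,\qquad j:=\lceil(1+\eta/2)S'\rceil .
$$
Draw $n$ pieces independently, with probabilities proportional to their weights. Let $\mathfrak Q_t(u)$ be the $j$-th largest of their values at $u$, or zero if $j>n$. The number of sampled values above $\theta$ is binomial with mean $S'\omega_t(u,\theta)$.

Fix $u$. Let $\theta_1$ be the largest nonnegative multiple of $h$ with $\omega_t(u,\theta_1)>1+\eta$, if there is one. Let $\theta_2$ be the smallest with $\omega_t(u,\theta_2)<1$. The first condition in (3) fails only if fewer than $j$ sampled values exceed $\theta_1$. The second fails only if at least $j$ exceed $\theta_2$.

By Chernoff's bounds, each of these events has probability at most $\exp(-\eta^2S/16)$. Summing over $u$ and $i$ gives a failure probability of at most $\sum_i\beta/(2i^2)<\beta$.

*Size.* As long as (3) holds, the proof of Lemma 4.1 bounds $i$ and $W$, and hence $n$, by polynomials. Since $p=u/h$ is integral, the graph of a candidate piece has an exact big-M description of polynomial size. It uses a binary variable for each inequality and an integer variable for the floor. An order statistic of $n$ bounded numbers is described by $O(n^2)$ pairwise maxima and minima.

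*Work.* For $0\le\theta<V$, the condition $g(hp)>\theta$ is equivalent to
$$
\alpha_j^\top p+\beta_j\ge0\ \ \text{for all }j,\qquad a^\top p+b\ge a_0(\lfloor\theta/h\rfloor+1).
$$
These inequalities are linear in the parameters of $g$. The past operations therefore define an arrangement of polynomially many hyperplanes in parameter space, and the weight is constant on each of its faces.

For fixed $d$, this space has fixed dimension. So the faces can be enumerated in polynomial time, and the integer points of each face within the parameter box can be counted in polynomial time by Barvinok's algorithm [4]. To draw a piece, choose a face with probability proportional to its total weight. Then choose a uniform integer point in it by bisecting the coordinate ranges and counting. Finally, $\overline v$ is a shortest path value in a graph of polynomial size. □

## C Proof of Theorem 4.5(d)

Let $(u_t,u'_t)_{t<T}$ be any sequence of pairs in $X$, and let $w_t$ attain $F_t(u'_{t-1},u_t)$. Put
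$$
e_t:=|x_t-u_t|+|z_{t+1}-u'_t|,\qquad E:=\sum_{t<T}|u_t-u_t'|^2,\qquad D:=\sum_{t<T}\operatorname{dist}(u_t,S_t)^2 .
$$
Then $\sum_tF_t=f(w)+\sigma\sum_te_t$. Since all distances in $X$ are at most one,
$$
\pi_t^\top r_t\le\pi_t^\top(u_t-u'_t)+\|\pi_t\|_1e_t,\qquad|r_t|^2\le|u_t-u_t'|^2+2e_t,
$$
and $\operatorname{dist}(x_t,S_t)^2\ge\operatorname{dist}(u_t,S_t)^2-2e_t$. As $\sigma\ge\|\pi_t\|_1+2\rho+2\mu$, condition (G) gives
$$
c_\pi+\rho E\ge v+\mu D. \tag{9}
$$
Taking $u_t=u_t'$ for all $t$ shows that $v^R=v$.

The partitions follow the counting used in analyses of the cluster problem [16]. Let $q:=\sqrt{2\rho/\mu}$ and $\delta:=\varepsilon/(8\sigma T)$. Starting from $X$, split a cube of side $a$ into $2^d$ disjoint subcubes whenever $a>\delta$ and its distance from $S_t$ is less than $qa$. Let $\mathcal P_t$ consist of the final cubes.

Splits occur at $\lceil\log_2(1/\delta)\rceil$ levels, with at most $s(2q+2)^d$ splits per level. Since $4q+4\le10\sqrt{\rho/\mu}$, the total number of cells is at most the number $N$ in the theorem.

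A final cube has side at most $\delta$, or at most $1/q$ times its distance from $S_t$. So every cell path satisfies $E\le T\delta^2+D/q^2$, and (9) yields
$$
c_\pi\ge v+\mu D/2-\rho T\delta^2 .
$$
Suppose $c_\pi<v+3\sigma Th$. Our choice of $h$ gives $3\sigma Th\le2T\delta^2$. As $\rho\ge1$, we obtain $D/q^2=\mu D/(2\rho)\le3T\delta^2$, and so $E\le4T\delta^2$. By the Cauchy–Schwarz inequality,
$$
c_\sigma-c_\pi\le2\sigma\sum_t|u_t-u'_t|\le2\sigma\sqrt{TE}\le4\sigma T\delta=\varepsilon/2 .
$$
Thus (8) holds, and Lemma 4.4 completes the proof. □

## D Proof of Proposition 4.6

Let $\pi$ be the multipliers of $r=0$, let $\lambda\ge0$ be those of the inequalities $c(w)\le0$, and let $H$ be the Hessian of the Lagrangian at $w^*$. Suppose (G) fails for $S_t=\{x_t^*\}$. Then for every $k\in\mathbb N$ there is $w^k\in M$ with
$$
f(w^k)+\pi^\top r(w^k)+k\sum_t|r_t(w^k)|^2<v+s_k^2/k,\qquad s_k:=\|w^k-w^*\|_2 .
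$$
In particular, $s_k>0$. By compactness, $r(w^k)\to0$ and every cluster point is optimal. Hence $w^k\to w^*$, and the integer variables eventually agree with those of $w^*$.

Pass to a subsequence with $p^k:=(w^k-w^*)/s_k\to p$. Expanding the Lagrangian and dividing by $s_k^2$ gives
$$
\tfrac12p^\top Hp+o(1)+\frac{-\lambda^\top c(w^k)}{s_k^2}+k\sum_t|r_t(p^k)|^2<\frac1k .
$$
The last two terms on the left are nonnegative. Therefore $p^\top Hp\le0$, $r(p)=0$, and $\nabla c_j(w^*)^\top p=0$ whenever $\lambda_j>0$. Since $w^k\in M$, the direction $p$ also satisfies the linearized equations and active inequalities of $M$. So $p$ is a nonzero critical direction with $p^\top Hp\le0$, a contradiction. □

## E Proof of Theorem 5.1

**(a)** The instances are chains of set disjointness problems. Only the first state coordinate is used, so we take $d=1$. Let $m:=N-T\ge N/2$, and call $1/m,2/m,\dots,1$ the *locations*.

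For $i\le\lfloor T/2\rfloor$, stages $2i-1$ and $2i$ form a pair, specified by sets $A_i$ and $B_i$ of locations. Each of the two stages has a variable $y\in\{0,1\}$ and cost $y$. In stage $2i-1$, the choice $y=0$ requires $x\in A_i$. In stage $2i$, it requires $z\in B_i$. There are no other constraints, and a leftover last stage has cost zero.

The oracle answers a call as follows. It orders the locations by the best objective value that they would allow with $y=0$, breaking ties in a fixed way. It *scans* them in this order until it meets a member of the stage's set. It then returns the better of the resulting point and the best point with $y=1$. The answer depends on the sets only through the scanned locations.

Assign each location of each pair to exactly one of $A_i$ and $B_i$ by a fair coin. Independently, choose a uniform location $p_i$ for each pair. In instance $I$, every $p_i$ is placed in both sets, so $v=0$. Instance $I_i$ is the same, except that $p_i$ keeps only the assignment given by its coin.

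For $I_i$, let $\phi_t=1$ for $t<2i$ and $\phi_t=0$ for $t>2i$. Let $\phi_{2i}(u)=1$ if the location nearest to $u$, with ties to the left, lies in $A_i$, and let $\phi_{2i}(u)=0$ otherwise. Every other location has distance at least $1/(2m)\ge1/\sigma$ from $u$. Hence $\phi$ is a certificate with value at least $1$ and $m+T-2\le N$ pieces.

A correct output is thus at most $0$ on $I$ and at least $1/2$ on $I_i$. With the same random bits, the two runs agree until $p_i$ is scanned. So $p_i$ is scanned on $I$ with probability at least $1/3$.

The run on $I_i$ is independent of $p_i$. Hence $p_i$ is among the first $\lfloor m/6\rfloor$ distinct scanned locations of pair $i$ with probability at most $1/6$. It follows that, with probability at least $1/6$, the run on $I$ scans more than $m/6$ locations of pair $i$.

On the other hand, given all $p_i$ and the past, each newly scanned location ends the current scan with probability at least $1/2$. So a call scans at most two new locations in expectation. Therefore $2k\ge\lfloor T/2\rfloor m/36$, which gives $k\ge TN/432$.

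**(b)** We adapt the halving algorithm, see [12]. Fix $\tau\in h\mathbb Z\cap(0,V]$, and keep two lists.

- A *hypothesis* is a tuple $(\psi_2,\dots,\psi_T)$ of sums of candidate pieces with disjoint supports, with at most $N$ summands in total. Put $\psi_1:=\tau$ and $\psi_{T+1}:=0$. It is *true* if it satisfies (2) on $X_h$ for $t=1,\dots,T$. There are at most $(T|\mathcal G|+1)^N$ hypotheses.
- A *plan* is a tuple $(u_{t-1},\theta_t)_{t=2}^T$ with $u_{t-1}\in X_h$ and $\theta_t\in h\mathbb Z\cap[0,V]$. Put $\theta_1:=\tau-h$ and $\theta_{T+1}:=0$. It is *true* if $F_t(u_{t-1},u_t)+\theta_{t+1}\le\theta_t$ for all $t$. There are at most $(|X_h|(R+1))^{T}$ plans.

Suppose both lists are nonempty. Put $\mathfrak Q_1:=\tau$. For $t=2,\dots,T+1$, let $\mathfrak Q_t(u)$ be the smallest $\theta$ such that a fraction at least $(t-1)/T$ of the remaining hypotheses has $\psi_t(u)\le\theta$.

Every plan has $\theta_1<\mathfrak Q_1$ and $\theta_{T+1}=\mathfrak Q_{T+1}$. So it has a stage $t$ with $\theta_t<\mathfrak Q_t(u_{t-1})$ and $\theta_{t+1}\ge\mathfrak Q_{t+1}(u_t)$. Choose a $t$ that has this property for a fraction at least $1/T$ of the remaining plans, and solve (6).

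If the value is nonnegative, all these plans are false, and we delete them. Otherwise, let $(u,u')$ be the minimizer. A fraction at least $t/T$ of the hypotheses has $\psi_{t+1}(u')\le\mathfrak Q_{t+1}(u')$, while a fraction at most $(t-1)/T$ has $\psi_t(u)<\mathfrak Q_t(u)$. So a fraction at least $1/T$ violates (2) at $(u,u')$, and we delete these.

After $O(TNd^3\log(d\sigma T/\varepsilon))$ calls, one list is empty.

- If no hypothesis is left, then $v_N\le\tau+Th$. Otherwise Lemma 3.1 would provide a true hypothesis.
- If no plan is left, then $Q_1^h>\tau-(T+1)h$. Otherwise, rounding the stage costs of an optimal grid trajectory up to multiples of $h$ would provide a true plan. Hence $v^R\ge\tau-(T+1)h-\sigma Th$.

The first conclusion is trivially valid for $\tau=V$, and the second for $\tau=0$. With $O(\log R)$ bisection steps we find $\tau$ such that the second holds at $\tau$ and the first at $\tau+h$. The number $\tau-(T+1)h-\sigma Th$ is then at most $v$ and at least $v_N-4\sigma Th\ge v_N-\varepsilon$. □
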